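# Deterministic Perturbation Cycles of Near-Minimal Length for Three-Timescale Newton and Jacobi Algorithms in Simulation Based Optimization

Claude

*Autonomous unpublished manuscript*

We study the four adaptive algorithms of Bhatnagar [2005] for minimizing the average cost of a Markov process over a box in $\mathbb R^N$, and answer the question raised there of how to drive them with deterministic perturbations. Our perturbations traverse a finite cycle on a clock that lies between the two faster timescales. When the full Hessian is used, we symmetrize it and project in the resulting metric.

We prove almost sure convergence to any prescribed neighborhood of the Karush–Kuhn–Tucker (KKT) set, together with tracking of the Hessian, for all sufficiently small perturbation sizes. We assume a $C^2$ cost whose KKT values contain no interval, a weakly continuous kernel with unique invariant laws and a drift condition, and regular step-sizes. Under these assumptions, independent random perturbations on the same clock can fail.

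For the full Hessian, we construct weighted $\pm1$ cycles of length $(\tfrac12+o(1))N^2$, which is asymptotically minimal. For its diagonal, we construct cycles of length $O(N^{1+\epsilon})$ over an alphabet depending only on $\epsilon$, against a lower bound of $N$. Among cycles formed from Sylvester–Hadamard columns, the minimal length for the diagonal is $N^{1.0889\ldots+o(1)}$. For suitable power step-sizes and a regular Poisson equation, we also obtain an almost sure tracking rate with a constant proportional to the square root of the length.

Categories and Subject Descriptors: I.6.1 [**Simulation and Modeling**]: Simulation Theory; G.3 [**Probability and Statistics**]

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Simultaneous perturbation, deterministic perturbations, Newton-type algorithms, progression-free sets

## 1. INTRODUCTION

Simultaneous perturbation stochastic approximation (Spall [1992]) estimates a gradient from a number of measurements that does not grow with the dimension $N$. Spall [2000] obtained a Hessian estimate of the same kind from two perturbation vectors. For average costs of Markov processes, Bhatnagar [2005] built on this estimate to give the algorithms 4SA, 3SA, 2SA and 1SA, named after the number of simulations they run. Each averages the costs, averages the Hessian and moves the parameter on three separate timescales. Each has a *Newton form*, which uses the whole Hessian, and a *Jacobi form*, which uses its diagonal and is the one recommended there for large $N$.

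The main theorem of that article, Theorem 3.1, and its companions assert convergence to a neighborhood of a limit set when the perturbations are independent and random. The limit set may contain spurious boundary points. Deterministic cycles had performed better in experiments with first-order algorithms (Bhatnagar et al. [2003]), and the article ends by leaving their construction for higher-order algorithms open.

Later Newton schemes mostly retain random perturbations; see Bhatnagar and Prashanth [2015], Pachal et al. [2026], and the finite-time analysis of Kartikey and Bhatnagar [2026]. The closest deterministic result known to us is that of Prashanth et al. [2020], for a different estimator and directly measured objectives. It uses $3^N$ directions for the full Hessian, or perturbs one coordinate at a time for the diagonal.

We obtain the following results, under the assumptions of Section 2.2.

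1. We characterize the cycles for which the mean gradient and Hessian estimates are consistent. With any such cycle, the corresponding algorithm converges to a neighborhood of the true KKT set (Theorem 3.2). The same statement with independent random signs is false (Proposition 3.4).
2. Under further regularity, we bound the Hessian tracking error almost surely. For $\pm1$ cycles, the dimension enters the asymptotic constant only through the cycle length (Theorem 3.3).
3. We find the shortest length up to a factor $1+o(1)$ in the Newton form (Theorem 4.1), and up to a factor $N^{o(1)}$ in the Jacobi form (Theorem 4.2). In the latter case, a nearly linear cycle cancels all the off-diagonal entries exactly, although every measurement perturbs every coordinate. Columns of Sylvester–Hadamard matrices, the usual device for first-order algorithms, cannot achieve this length (Theorem 4.3).

Our algorithms differ from the original ones in the rate at which the perturbation changes and, in the Newton form, in symmetrization and projection. We also impose regularity conditions that are not stated in Bhatnagar [2005]. These differences are discussed where they arise, and no result of that article is used in our proofs.

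Section 2 reviews related constructions and sets out the model. Section 3 contains the algorithms and convergence results, and Section 4 the results on short cycles. All proofs are in the Appendix.

## 2. MODEL AND EARLIER SCHEMES

### 2.1 Overview of Deterministic Perturbation Schemes

Coordinate differences recover a Hessian from $O(N^2)$ measurements (Fabian [1971]) and its diagonal from $O(N)$. In the diagonal case, each entry is then informed by only about one measurement in $N$. Simultaneous perturbation uses every measurement for every entry, and must cancel the resulting cross terms over the cycle. For gradients, Bhatnagar et al. [2003] do so with $O(N)$ rows of a Hadamard matrix. For second-order terms, orthogonal arrays with $O(N^2)$ runs are classical (Hedayat et al. [1999]). Thus the order $N^2$ in the Newton form is to be expected, and our contribution there is the sharp constant for all four algorithms.

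Sinusoidal probing with nonresonant frequencies is used in frequency domain simulation (Jacobson et al. [1991]) and in Newton-based extremum seeking (Ghaffari et al. [2012]). Extremum seeking also probes more slowly than the system responds and more quickly than the parameter moves (Krstić and Wang [2000]). We borrow both ideas. Our frequencies come from the sphere construction of Behrend [1946].

### 2.2 Framework and Problem Formulation

Let $C\subset\mathbb R^N$ be a compact box contained in the interior of another compact box $C'$. For $\theta\in C'$, let $p_\theta$ be a transition kernel on a closed subset $S$ of a Euclidean space. The cost $h:S\to[0,\bar h]$ is continuous. We wish to minimize over $C$ the average cost
$$J(\theta)=\int h\,d\mu_\theta,$$
where $\mu_\theta$ is the invariant law of $p_\theta$. With $\mathcal N(\theta)$ the outward normal cone of $C$, the KKT set is
$$K=\{\theta\in C:-\nabla J(\theta)\in\mathcal N(\theta)\}.$$

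*Assumption (A).* $J$ is twice continuously differentiable on $C'$, and $J(K)$ has empty interior.

*Assumption (B).* The map $(\theta,x)\mapsto p_\theta(x,\cdot)$ is weakly continuous, and each $p_\theta$ has exactly one invariant law. There are $V:S\to[0,\infty)$ with compact sublevel sets and constants $0\le\kappa<1$, $K_0\ge0$ such that
$$p_\theta V^2\le\kappa^2V^2+K_0^2\qquad(\theta\in C').$$

*Assumption (C).* The sequences $a(n),b(n),c(n),d(n)$ lie in $(0,1]$, $b(n)$ is nonincreasing, and
$$\sum_n a(n)=\infty,\qquad \sum_n b(n)^2<\infty,\qquad a=o(c),\quad c=o(d),\quad d=o(b).$$
Moreover, for $u=a$ and $u=c$,
$$\log\frac{u(n+1)}{d(n+1)}-\log\frac{u(n)}{d(n)}=o(d(n)).\tag{1}$$

*Assumption (D).* $\Gamma$ is a continuous map from symmetric matrices to symmetric matrices with eigenvalues in a fixed interval $[c_1,c_2]\subset(0,\infty)$. It takes diagonal matrices to diagonal matrices.

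The condition on $J(K)$ holds if $K$ is countable. It also holds if $J$ is $C^N$, by Sard's theorem on each face of $C$. Assumption (B) prescribes no mixing rate, and its drift condition is automatic when $S$ is compact.

The sequences $a,b,c$ are the three step-sizes, and $d$ only times the perturbations. The choice $a(n)=1/n$, $b(n)=n^{-2/3}$, $c(n)=n^{-3/4}$ of Bhatnagar [2005] satisfies (C) with $d=\sqrt{bc}$. Truncating eigenvalues to $[c_1,c_2]$ gives a map as in (D).

## 3. THREE-TIMESCALE ALGORITHMS WITH DETERMINISTIC PERTURBATIONS

### 3.1 The Algorithms

A *cycle of length $P$* is a list of $P$ pairs $(\Delta,\hat\Delta)\in\mathbb R^N\times\mathbb R^N$, with positive weights $\lambda_1,\dots,\lambda_P$ summing to one. All entries of the vectors are nonzero and have modulus at most one. We write $\langle\cdot\rangle$ for the weighted average over the cycle, and $\langle\cdot\mid\Delta\rangle$, $\langle\cdot\mid\hat\Delta\rangle$ for the corresponding conditional averages.

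Put $t(n)=\sum_{m<n}d(m)$. The pair $(\Delta(n),\hat\Delta(n))$ used at update $n$ is the $j$th pair whenever
$$\lambda_1+\dots+\lambda_{j-1}\le t(n)-\lfloor t(n)\rfloor<\lambda_1+\dots+\lambda_j.\tag{2}$$

For fixed $\delta_1,\delta_2>0$, define
$$\theta^\pm=\theta\pm\delta_1\Delta,\qquad \theta^{++}=\theta^++\delta_2\hat\Delta,\qquad \theta^{-+}=\theta^-+\delta_2\hat\Delta.$$
We always take $\delta_1,\delta_2$ small enough for these points to lie in $C'$. Let $\Delta^{-1}$ denote the vector of reciprocals. From cost estimates $z^w$ at the points $\theta^w$, the algorithms of Bhatnagar [2005] form a vector $G$ and a scalar $y$:

| Algorithm | $G$ | $y$ |
|---|---|---|
| 4SA | $\dfrac{z^+-z^-}{2\delta_1}\Delta^{-1}$ | $\dfrac{z^{++}-z^+-z^{-+}+z^-}{2\delta_1\delta_2}$ |
| 3SA | $\dfrac{z^+-z^-}{2\delta_1}\Delta^{-1}$ | $\dfrac{z^{++}-z^+}{\delta_1\delta_2}$ |
| 2SA | $\dfrac{z^{++}-z^+}{\delta_2}\hat\Delta^{-1}$ | $\dfrac{z^{++}-z^+}{\delta_1\delta_2}$ |
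| 1SA | $\dfrac{z^{++}}{\delta_2}\hat\Delta^{-1}$ | $\dfrac{z^{++}}{\delta_1\delta_2}$ |

For a square matrix $A$, let $\mathcal DA$ be its symmetric part in the Newton form and its diagonal part in the Jacobi form. Set
$$W=\mathcal D\big(\Delta^{-1}(\hat\Delta^{-1})^T\big).$$
The *amplification* $\omega$ of a cycle is the largest modulus of an entry of $W$ over the cycle. Thus $\omega\ge1$, with equality for $\pm1$ cycles.

Fix an integer $L\ge1$. One simulation $X^w$ is run for each superscript that the algorithm uses. For $nL\le l<(n+1)L$, the conditional law of $X^w(l+1)$ given the joint past is $p_{\theta^w(n)}(X^w(l),\cdot)$. We start from fixed states, with $\theta(0)\in C$, $Z^w(0)=0$ and $H(0)=0$. The recursions are
$$Z^w(l+1)=Z^w(l)+b(n)\big(h(X^w(l))-Z^w(l)\big),\tag{3}$$
$$H(n+1)=H(n)+c(n)\big(y(n)W(n)-H(n)\big),\tag{4}$$
$$\theta(n+1)=\Pi_{Q(n)}\big(\theta(n)-a(n)Q(n)^{-1}G(n)\big),\qquad Q(n)=\Gamma(H(n)).\tag{5}$$
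Here $G(n)$, $y(n)$ and $W(n)$ are computed from $z^w=Z^w(nL)$ and the current pair. The map $\Pi_Q$ is the projection onto $C$ in the norm $(x^TQx)^{1/2}$.

In the Jacobi form, $\Pi_Q$ is coordinatewise truncation, so (3)–(5) are the original Jacobi recursions. In the Newton form, $\Pi_Q$ differs from truncation only when a step leaves $C$.

### 3.2 Balanced Cycles

Let $\bar G(\theta)=\langle G\rangle$ and $\bar H(\theta)=\langle yW\rangle$, evaluated with $z^w=J(\theta^w)$. We call a cycle *balanced* for an algorithm, in a given form, if it meets those of the following conditions that apply.

- **(M1)** For 4SA and 3SA, $\langle\Delta^{-1}\Delta^T\rangle=I$. For 2SA and 1SA, $\langle\hat\Delta^{-1}\hat\Delta^T\rangle=I$.
- **(M2)** For all four algorithms, $\langle(\Delta^TA\hat\Delta)W\rangle=\mathcal DA$ for every symmetric $A$.
- **(M3)** For 3SA, 2SA and 1SA, $\langle W\mid\hat\Delta\rangle=0$.
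- **(M4)** For 1SA, $\langle W\mid\Delta\rangle=0$ and $\langle\hat\Delta^{-1}\mid\Delta\rangle=0$.

**Proposition 3.1.** *If the cycle is balanced and $J$ is $C^2$, then*
$$\bar G\to\nabla J,\qquad \bar H\to\mathcal D\nabla^2J\tag{6}$$
*uniformly on $C$ as $(\delta_1,\delta_2)\to(0,0)$, with no restriction on $\delta_1/\delta_2$. Conversely, if (6) holds for every polynomial $J$, the cycle is balanced.*

### 3.3 Convergence Results

Our main result is the following.

**Theorem 3.2.** *Suppose (A)–(D) hold. Take any of the four algorithms, in either form, with a cycle balanced for it. For every $\eta>0$ there is $\hat\delta>0$ such that, for all $\delta_1,\delta_2\in(0,\hat\delta]$ and all $L\ge1$, the iterates (2)–(5) satisfy almost surely*
$$\limsup_{n\to\infty}\operatorname{dist}(\theta(n),K)\le\eta,\qquad
\limsup_{n\to\infty}\|H(n)-\mathcal D\nabla^2J(\theta(n))\|\le\eta.$$

*Remark 3.1.* The limit set in Bhatnagar [2005] includes every rest point of the truncated Newton flow. For example, let $C=[0,1]^2$, and let $J$ be the quadratic with Hessian $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ and unconstrained minimizer $(-\frac12,\frac12)$. That flow rests at $(0,\frac12)$, whereas $K=\{(0,\frac14)\}$. Both this defect and its removal by a scaled projection are familiar in deterministic optimization (Bertsekas [1982]).

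The next result shows how the cycle affects the tracking bound. Write $|A|_\infty$ for the largest modulus of an entry of $A$.

**Theorem 3.3.** *Suppose (A), (B) and (D) hold. Suppose also that the Poisson equation $g_\theta-p_\theta g_\theta=h-J(\theta)$ has a measurable solution that is uniformly bounded and Lipschitz in $\theta$ in the supremum norm. Let*
$$a(n)=(n+1)^{-\alpha},\quad b(n)=(n+1)^{-\beta},\quad c(n)=(n+1)^{-\gamma},\quad d(n)=\sqrt{b(n)c(n)/P},$$
*where $\frac12<\beta<\gamma<\alpha\le1$ and $2\alpha>3\gamma-\beta$. Then, for any cycle and any of the algorithms, almost surely*
$$\limsup_{n\to\infty}n^{(\gamma-\beta)/2}\,|H(n)-\bar H(\theta(n))|_\infty\le\frac{12\bar h}{\delta_1\delta_2}\,\omega\sqrt P.\tag{7}$$

Random signs cannot be substituted for the cycle in Theorem 3.2.

**Proposition 3.4.** *Replace (2) by drawing an independent, uniformly distributed pair of $\pm1$ vectors whenever $\lfloor t(n)\rfloor$ increases. There are a model satisfying (A) and (B), and step-sizes $a,b,c$ compatible with (C), with the following property. For every $d$ satisfying (C), every $\Gamma$ satisfying (D), and all $\delta_1,\delta_2,L$, the Jacobi form of 4SA has $\limsup_n\operatorname{dist}(\theta(n),K)\ge\frac12$ almost surely.*

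*Remark 3.2.* Bhatnagar [2005] draws a new pair at every update. As the recursions are indexed there, that pair is independent of $Z^w(nL)$, so for symmetric perturbations $G(n)$ has conditional mean zero. The analysis there treats the pair as frozen while $Z^w$ equilibrates. Rule (2) makes this true. Our theorem does not cover a change of pair at every update.

## 4. SHORT PERTURBATION CYCLES

In view of (7), we seek balanced cycles for which both $P$ and $\omega$ are small.

### 4.1 The Newton Form

**Theorem 4.1.**

*(a) A cycle balanced for the Newton form of any of the algorithms has $P\ge N(N+1)/2$.*

*(b) There are $\pm1$ cycles with $P=(\frac12+o(1))N^2$ that are balanced for the Newton forms of all four algorithms. Their weights take at most two values, in the ratio $1:2$.*

*(c) For 4SA and odd $N\ge5$, a real-valued cycle attains the bound in (a).*

### 4.2 The Jacobi Form

The Jacobi form estimates only $N$ entries, but each measurement involves all the entries of the Hessian. Nevertheless, a nearly linear number of pairs suffices.

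**Theorem 4.2.** *A cycle balanced for the Jacobi form of any of the algorithms has $P\ge N$. There are equally weighted cycles, balanced for the Jacobi forms of all four algorithms, of each of the following kinds.*

*(a) For any fixed $\epsilon>0$, $P=O_\epsilon(N^{1+\epsilon})$, and the entries lie in a finite set depending only on $\epsilon$. In particular, $\omega=O_\epsilon(1)$.*

*(b) $P\le Ne^{O(\sqrt{\log N})}$ and $\omega\le e^{O(\sqrt{\log N})}$.*

A *Walsh cycle* is an equally weighted cycle indexed by $x\in\mathbb F_2^r$, with
$$\Delta_i=(-1)^{u_i\cdot x},\qquad \hat\Delta_i=(-1)^{v_i\cdot x}$$
for some $u_i,v_i\in\mathbb F_2^r$. Its component sequences are columns of the Sylvester–Hadamard matrix of order $2^r$.

**Theorem 4.3.** *For each of the four algorithms, the shortest Walsh cycle balanced for its Jacobi form has length $N^{\chi+o(1)}$, where*
$$\chi=\frac{\log2}{\log(3/2^{2/3})}=1.0889\ldots.$$

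We obtain Theorem 4.3 by a reduction to known theorems on tri-colored sum-free sets. Table I collects the results. In particular, the least possible value of the factor $\omega\sqrt P$ in (7), over balanced cycles, is $(2^{-1/2}+o(1))N$ in the Newton form and $N^{1/2+o(1)}$ in the Jacobi form.

**Table I. Cycles Balanced for All Four Algorithms**

| Form | Entries | Length | Amplification | Lower bound on length |
|---|---|---|---|---|
| Newton | $\pm1$ | $(\frac12+o(1))N^2$ | $1$ | $N(N+1)/2$ |
| Jacobi | $\pm1$ | $N^{\chi+o(1)}$ | $1$ | $N^{\chi-o(1)}$, for Walsh cycles |
| Jacobi | fixed alphabet | $O_\epsilon(N^{1+\epsilon})$ | $O_\epsilon(1)$ | $N$ |
| Jacobi | growing alphabet | $N^{1+o(1)}$ | $N^{o(1)}$ | $N$ |

We do not know whether $\pm1$ cycles other than Walsh cycles can improve on the exponent $\chi$.

## APPENDIX

Sections A.1–A.4 prove the results of Section 3, and Sections A.5–A.6 construct the cycles. The convergence analysis adapts standard techniques: averaging of Markov noise (Benveniste et al. [1990]; Borkar [2006]), limits of projected recursions (Kushner and Clark [1978]), and the use of noncritical levels of a Liapunov function (Benaïm et al. [2005]).

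### A.1 Balanced Cycles

**Proof of Proposition 3.1.** For 4SA with exact costs,
$$y=\frac12\int_{-1}^1\!\int_0^1\Delta^T\nabla^2J(\theta+s\delta_1\Delta+t\delta_2\hat\Delta)\hat\Delta\,dt\,ds.$$
For 3SA and 2SA, (M3) allows us to subtract $J(\theta+\delta_2\hat\Delta)-J(\theta)$ from the numerator of $y$ without changing $\bar H$. The resulting quotient is the integral of the same integrand over $[0,1]^2$. For 1SA, (M4) allows us to subtract $J(\theta^+)$ from both numerators, which gives the mean estimates of 2SA.

Hence, whenever the applicable conditions among (M3) and (M4) hold,
$$\bar H(\theta)\to\langle(\Delta^T\nabla^2J(\theta)\hat\Delta)W\rangle$$
uniformly. Writing first differences as integrals shows likewise that $\bar G$ tends uniformly to $\langle\Delta^{-1}\Delta^T\rangle\nabla J$ for 4SA and 3SA, and to $\langle\hat\Delta^{-1}\hat\Delta^T\rangle\nabla J$ for the others. Given (M3) and (M4), conditions (M1) and (M2) are therefore sufficient for (6). Linear and quadratic $J$ show that they are necessary.

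It remains to derive (M3) and (M4) from (6). Fix $\theta$ and a polynomial $J$. By (6), the mean estimates are bounded for all small $\delta_1,\delta_2$.

For 1SA, multiply them by $\delta_2$ and let $\delta_2\to0$. This gives
$$\langle WJ(\theta+\delta_1\Delta)\rangle=0,\qquad \langle\hat\Delta^{-1}J(\theta+\delta_1\Delta)\rangle=0$$
for small $\delta_1$, and hence for all $\delta_1$, since these expressions are polynomials. A polynomial can take arbitrary values on a finite set, so (M4) follows. The mean estimates of 1SA then coincide with those of 2SA.

For 3SA and 2SA, multiply $\bar H$ by $\delta_1$ and let $\delta_1\to0$. This gives $\langle W(J(\theta+\delta_2\hat\Delta)-J(\theta))\rangle=0$. Since $\hat\Delta\ne0$, the same interpolation argument gives (M3). □

### A.2 Convergence Analysis

Fix $\delta_1,\delta_2$ and an arbitrary cycle. Constants in $O(\cdot)$ may depend on them. Recursions (3) and (4) form convex combinations, so
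$$0\le Z^w\le\bar h,\qquad |y(n)W(n)|_\infty,\ |H(n)|_\infty\le B:=\frac{2\bar h\omega}{\delta_1\delta_2}.\tag{8}$$
The optimality condition for the projection in (5) is
$$Q(n)\frac{\theta(n+1)-\theta(n)}{a(n)}+G(n)+\zeta(n)=0,\qquad \zeta(n)\in\mathcal N(\theta(n+1)).\tag{9}$$
Taking the inner product with $\theta(n+1)-\theta(n)$ gives
$$\|\theta(n+1)-\theta(n)\|\le a(n)\|G(n)\|/c_1=O(a(n)).$$
In particular, $\zeta(n)$ is bounded.

Consider one simulation and omit its superscript. Put $\phi(l)=\theta^w(\lfloor l/L\rfloor)$ and $\tilde b(l)=b(\lfloor l/L\rfloor)$. For a real sequence $\xi$, define $F\xi$ by
$$F\xi(0)=0,\qquad F\xi(l+1)=(1-\tilde b(l))F\xi(l)+\tilde b(l)\xi(l).$$
The operator $F$ is linear and order preserving, and $\limsup|F\xi|\le\limsup|\xi|$. By Kronecker's lemma, $F\xi\to0$ whenever $\sum_l\tilde b(l)\xi(l)$ converges. We have $Z=F[h(X)]$, and we set $\bar Z=F[J(\phi)]$.

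**Lemma A.1.** *Almost surely, $Z(l)-\bar Z(l)\to0$.*

**Proof.** We first control excursions of the state. Let
$$\xi_0(l)=V(X(l)),\qquad \xi_1(l)=V(X(l+1)),\qquad \xi_2(l)=p_{\phi(l)}V(X(l)).$$
Assumption (B) gives $\sup_lE\xi_0(l)^2<\infty$ and, by Jensen's inequality, $\xi_2\le\kappa\xi_0+K_0$.

The series $\sum\tilde b(\xi_1-\xi_2)$ is an $L^2$-bounded martingale and so converges. The series $\sum\tilde b(\xi_1-\xi_0)$ converges by summation by parts, because both $\sum(\tilde b(l-1)-\tilde b(l))\xi_0(l)$ and $\sum\tilde b^2\xi_1^2$ have finite mean. Thus the three sequences $F\xi_i$ differ by $o(1)$, and
$$\limsup F\xi_i\le K_1:=K_0/(1-\kappa),\qquad i=0,1.\tag{10}$$

Next define
$$r_m(\theta,x)=\frac1m\sum_{i<m}p_\theta^ih(x)-J(\theta).$$
We claim that $r_m\to0$ uniformly on $C'\times\{V\le R\}$ for each $R$. Take points $(\theta_m,x_m)$ in this set. The laws $m^{-1}\sum_{i<m}p_{\theta_m}^i(x_m,\cdot)$ are tight, since they integrate $V$ to at most $R+K_1$. Along any subsequence on which they converge and $\theta_m\to\theta$, weak continuity makes the limit invariant for $p_\theta$. The limit is therefore $\mu_\theta$. As $J$ is continuous, the claim follows.

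Fix $R$, and choose $m$ with $|r_m|\le1/R$ on this set. The function
$$g_\theta=\sum_{i<m}\frac{m-1-i}{m}\,p_\theta^ih$$
is bounded and jointly continuous, and $h-J(\theta)=g_\theta-p_\theta g_\theta+r_m(\theta,\cdot)$. Consequently,
$$\begin{aligned}
h(X(l))-J(\phi(l))={}&\big[g_{\phi(l)}(X(l+1))-p_{\phi(l)}g_{\phi(l)}(X(l))\big]\\
&+\big[g_{\phi(l)}(X(l))-g_{\phi(l+1)}(X(l+1))\big]\\
&+\big[g_{\phi(l+1)}(X(l+1))-g_{\phi(l)}(X(l+1))\big]\\
&+r_m(\phi(l),X(l)).
\end{aligned}\tag{11}$$
The first bracket is a bounded martingale difference, and the second is the difference of a bounded sequence. Both have convergent $\tilde b$-weighted sums, so their images under $F$ tend to zero.

Let $\iota(l)$ indicate a change of pair between $l$ and $l+1$. For any $R'$, uniform continuity on $C'\times\{V\le R'\}$ bounds the modulus of the third bracket by
$$2\sup|g|\,\big(\iota(l)+\xi_1(l)/R'\big)+o(1).$$
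Since $d=o(b)$, the sum of $\tilde b$ between successive changes of pair tends to infinity. Together with $\tilde b\to0$, this gives $F\iota\to0$.

The last term of (11) has modulus at most $(1+\bar h\xi_0(l))/R$. By (10),
$$\limsup|Z-\bar Z|\le\frac{2K_1\sup|g|}{R'}+\frac{1+\bar hK_1}{R}.$$
Let $R'\to\infty$ and then $R\to\infty$ through the integers. □

Call $I_k=\{n:k\le t(n)<k+1\}$ the $k$th *pass*. Let $n_k$ be its first element, and put
$$A_k=\sum_{n\in I_k}a(n),\qquad C_k=\sum_{n\in I_k}c(n).$$
Assumption (C) gives $C_k\to0$, $A_k=o(C_k)$ and $\sum_kA_k=\infty$.

**Lemma A.2.** *Almost surely, for $u=a$ and $u=c$,*
$$\sum_{n\in I_k}u(n)\,|Z^w(nL)-J(\theta^w(n))|=o\Big(\sum_{n\in I_k}u(n)\Big).\tag{12}$$
*Moreover,*
$$\sum_{I_k}a(n)G(n)=A_k\big(\bar G(\theta(n_k))+o(1)\big),\qquad
\sum_{I_k}c(n)y(n)W(n)=C_k\big(\bar H(\theta(n_k))+o(1)\big).\tag{13}$$

**Proof.** The lag $e(n)=|\bar Z(nL)-J(\theta^w(n))|$ is at most $\bar h$ and satisfies
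$$e(n+1)\le(1-b(n))e(n)+|J(\theta^w(n+1))-J(\theta^w(n))|.$$
The last term is at most $\bar h$ when the pair changes, which happens at most $P$ times in a pass. Otherwise it is $O(a(n))$. Summation gives
$$\sum_{n\in I_k}b(n)e(n)\le(P+1)\bar h+O(A_k).\tag{14}$$
Hence $\sum_{I_k}d(n)e(n)\to0$. By (1), $u/d$ is constant on a pass up to a factor $1+o(1)$. Since $\sum_{I_k}d(n)\to1$, Lemma A.1 now gives (12).

The same property of $u/d$, together with (2), shows that the share of $\sum_{I_k}u(n)$ belonging to the $j$th pair tends to $\lambda_j$. The parameter moves by $O(A_k)$ during the pass, and $G$ and $y$ are linear in the $z^w$. This proves (13). □

**Lemma A.3.** *Almost surely, $H(n)-\bar H(\theta(n))\to0$.*

**Proof.** By (8), $H$ moves by at most $2BC_k$ in $|\cdot|_\infty$ during a pass. The function $\bar H$ is Lipschitz, so $\bar H(\theta(n))$ moves by $O(A_k)=o(C_k)$. Put $D_k=|H(n_k)-\bar H(\theta(n_k))|_\infty$. Summing (4) over the pass and using (13), we obtain
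$$D_{k+1}\le(1-C_k)D_k+o(C_k).\tag{15}$$
Since $\sum C_k=\infty$, we have $D_k\to0$. The bounds within a pass complete the proof. □

Let $\bar\theta(\cdot)$ be the piecewise linear path that takes the value $\theta(n)$ at time $\sum_{m<n}a(m)$. It is Lipschitz and takes values in $C$. Thus every sequence of shifts $\bar\theta(t_i+\cdot)$ with $t_i\to\infty$ has a locally uniformly convergent subsequence. We call the limits *limit paths*. Define
$$\sigma(\theta)=\operatorname{dist}(-\nabla J(\theta),\mathcal N(\theta)),\qquad
\varepsilon=\max_C\|\bar G-\nabla J\|,\qquad M=\frac{1+\max_C\|\nabla J\|}{c_1}.$$
Since $\mathcal N$ has a closed graph, $\sigma$ is lower semicontinuous. Its zero set is $K$.

**Lemma A.4.** *Let $r>0$, and suppose $\varepsilon\le\min\{1,c_1r/(4c_2)\}$. Almost surely, every limit path $x$ satisfies, for almost all $t$, the bound $\|\dot x(t)\|\le M$ and the implication*
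$$\sigma(x(t))\ge r\quad\Longrightarrow\quad\frac{d}{dt}J(x(t))\le-\frac{c_1r^2}{8c_2^2}.\tag{16}$$

**Proof.** Regard the terms of (9) as step functions of time, and shift them along the sequence defining $x$. On bounded intervals:

- the derivatives of the shifted paths converge weakly in $L^2$ to $\dot x$;
- the matrices $Q(n)$ converge uniformly to $\bar Q=\Gamma(\bar H(x))$, by Lemma A.3 and (D);
- the bounded functions $G(n)$ converge weakly to $\bar G(x)$, by (13) and $A_k\to0$.

Hence $\zeta(n)$ converges weakly to $\zeta=-\bar Q\dot x-\bar G(x)$. For each $v\in C$, the inequality $\zeta(n)^T(v-\theta(n+1))\le0$ passes to the limit. Using a countable dense set of $v$, we get $\zeta(t)\in\mathcal N(x(t))$ almost everywhere.

At such a time, $s\mapsto\zeta(t)^Tx(s)$ is maximal at $s=t$. Therefore $\zeta^T\dot x=0$ almost everywhere, and $\dot x^T\bar Q\dot x=-\bar G(x)^T\dot x$. It follows that
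$$\|\dot x\|\le M,\qquad \frac d{dt}J(x)\le-c_1\|\dot x\|^2+\varepsilon\|\dot x\|,\qquad \sigma(x)\le c_2\|\dot x\|+\varepsilon.$$
If $\sigma(x)\ge r$, the last inequality gives $\|\dot x\|\ge r/(2c_2)$. Then $\varepsilon\le c_1\|\dot x\|/2$, and the middle inequality gives (16). □

**Proof of Theorem 3.2.** The assertion about $H(n)$ follows from Lemma A.3 and Proposition 3.1.

For the parameter, choose $r_1>0$ such that $\sigma\ge r_1$ at all points of $C$ whose distance from $K$ is at least $\eta/2$. Put
$$\ell=\frac{c_1r_1^2}{8c_2^2}\cdot\frac{\eta}{2M}.$$
By (A), there is a finite set $\mathcal V$, disjoint from $J(K)$, that meets the interior of every interval of length $\ell$ contained in $J(C)$. As $J(K)$ is compact, there is $r_2>0$ such that $\sigma(\theta)\ge r_2$ whenever $\operatorname{dist}(J(\theta),\mathcal V)\le r_2$.

None of these choices depends on $\delta_1$, $\delta_2$ or $L$. By Proposition 3.1, we may choose $\hat\delta$ so that Lemma A.4 applies with both $r=r_1$ and $r=r_2$.

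Suppose $\liminf J(\bar\theta)<v<\limsup J(\bar\theta)$ for some $v\in\mathcal V$. For a sufficiently small $s\in(0,r_2)$, there are arbitrarily late time intervals on which $J(\bar\theta)$ rises from $v-s$ to $v+s$ while staying between these values. Their lengths are bounded below, because $J(\bar\theta)$ is Lipschitz. Shifting to their left endpoints gives a limit path whose cost starts at $v-s$ and stays in $[v-s,v+s]$ for a positive time. This contradicts (16). Hence
$$\limsup J(\bar\theta)-\liminf J(\bar\theta)<\ell.\tag{17}$$

Finally, suppose $\theta(n)$ has a limit point at distance greater than $\eta$ from $K$. A limit path starting there remains at distance at least $\eta/2$ from $K$ for a time $\eta/(2M)$. By (16), its cost falls by at least $\ell$. Every point of this path is a limit point of $\bar\theta$, which contradicts (17). □

### A.3 Rate of Hessian Tracking

**Proof of Theorem 3.3.** The given sequences satisfy (C). Put
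$$\rho(n)=\sqrt{Pc(n)/b(n)}=\frac{c(n)}{d(n)}=\frac{Pd(n)}{b(n)}.$$
The conditions on the exponents imply that each of
$$\frac{a(n)}{c(n)},\qquad d(n),\qquad \frac1{nd(n)},\qquad \sqrt{b(n)\log n}\tag{18}$$
is $o(\rho(n))$. For the last of these, note that $\gamma-\beta<\frac12<\beta$.

A pass has $O(1/d(n_k))$ updates. Each of our power sequences therefore varies on it by a factor $1+O(1/(n_kd(n_k)))$. In particular, $C_k=(1+o(1))\rho(n_k)$.

We first sharpen Lemma A.1. Since $1/\tilde b(j+1)-1/\tilde b(j)\le1$, the coefficient of $\xi(j)$ in $F\xi(l)$ is nondecreasing in $j<l$. These coefficients sum to at most one, and the largest is $\tilde b(l-1)$. Use the Poisson solution in (11), so that there is no remainder $r_m$. The three brackets contribute to $Z-\bar Z$ as follows.

- The first contributes $O\big((\tilde b(l)\log l)^{1/2}\big)$ almost surely, by Azuma's inequality and the Borel–Cantelli lemma.
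- The second contributes $O(\tilde b(l))$, by summation by parts.
- The third is $O(a(\lfloor l/L\rfloor)+\iota(l))$ and contributes $O(\tilde b(l))$. Indeed, $F$ preserves the order of a power sequence because $1/l=o(\tilde b(l))$. Also $F\iota=O(\tilde b)$, since between successive changes of pair $F\iota$ contracts by a factor tending to zero, while $\tilde b$ changes by a factor tending to one.

Thus $Z(nL)-\bar Z(nL)=o(\rho(n))$.

Now consider the term $o(1)$ in the second identity of (13). The coefficients of the $z^w$ in $y$ have moduli summing to at most $2/(\delta_1\delta_2)$. By (14), the lags therefore contribute at most
$$(1+o(1))B(P+1)\frac{d(n_k)}{b(n_k)}\le(2+o(1))B\rho(n_k)$$
in $|\cdot|_\infty$. The other contributions come from $Z-\bar Z$, from the motion $O(A_k)$ of the parameter, and from errors $O(d(n_k)+1/(n_kd(n_k)))$ in the shares of the pairs. All are $o(\rho(n_k))$ by (18).

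In the derivation of (15), the motion of $H$ within the pass adds at most $2BC_k^2$. The motion of $\bar H(\theta(n))$ adds $O(A_k)=o(C_k\rho(n_k))$. Therefore
$$D_{k+1}\le(1-C_k)D_k+(4+o(1))BC_k\rho(n_k).$$
Since $\rho(n_k)/\rho(n_{k+1})=1+o(C_k)$ and $\sum C_k=\infty$, we get $\limsup D_k/\rho(n_k)\le4B$. Within a pass, the error exceeds $D_k$ by at most $(2+o(1))B\rho(n_k)$. The resulting constant $6B$ gives (7). □

### A.4 Independent Perturbations

**Proof of Proposition 3.4.** Let $C=[0,1]\times[-\frac12,\frac12]$ and $S=C'$. Let $p_\theta(x,\cdot)$ be the point mass at $\theta$. Take $h(x)=x_1+x_2^2/2$, plus a constant that makes it nonnegative. Then $J=h$, $K=\{0\}$, and (A) and (B) hold. Choose
$$b(n)=(n+3)^{-2/3},\qquad c(n)=\frac{b(n)}{\log^{1/4}(n+3)},\qquad a(n)=\frac{b(n)}{\log^{1/2}(n+3)}.$$
Assumption (C) holds, for instance, with $d=\sqrt{bc}$.

Any admissible $d$ eventually lies between $a$ and $b$. Hence $t(n)\ge n^{1/4}$ for large $n$, and $n\le(k+1)^4$ on late passes $I_k$. Since $a/d\ge a/b$ there, we have $A_k\ge c_0/\sqrt{\log k}$ for some $c_0>0$.

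Divide the passes with $2^j\le k<2^{j+1}$ into disjoint runs of length $\lfloor j/4\rfloor$, discarding any remainder. A given run has $\Delta=(1,1)^T$ throughout with probability at least $2^{-j/2}$. These events are independent, and their probabilities have infinite sum. Almost surely, infinitely many of them occur. The sum $T$ of $a(n)$ over such a run tends to infinity with $j$.

During such a run, exact costs would give $G_2(n)=1+\theta_2(n)\ge\frac12$. The proof of (12) uses only the times at which the pair changes, so (12) remains valid. If $\theta_2$ did not reach $-\frac12$ during the run, truncation could only lower it, and it would decrease by at least $(1/(2c_2)-o(1))T$. This is impossible for large $T$. Thus $\theta_2(n)=-\frac12$ infinitely often. □

### A.5 Cycles for the Newton Form

**Proof of Theorem 4.1.** By (M2), the $P$ matrices $W$ span the range of $\mathcal D$. This proves (a), and also the lower bound in Theorem 4.2.

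For the constructions, suppose we have $gs$ vectors $R\in\mathbb R^N$, with nonzero entries, over which $R^{-1}R^T$ averages to $I$. Divide them into $g$ groups of size $s$, indexed by $\mathbb Z_g$. For an ordered pair of groups $(i,j)$, let $e\in\{0,\dots,g-1\}$ be the residue of $j-i$. Give the pair the weight
$$\Lambda(i,j)=\begin{cases}1/g^2,&e=0\text{ or }e=g/2,\\2/g^2,&0<e<g/2,\\0,&e>g/2.\end{cases}$$
Spread this weight equally over the $s^2$ choices of $\Delta$ from group $i$ and $\hat\Delta$ from group $j$. The pairs of positive weight form a cycle of length
$$P=s^2g(\lfloor g/2\rfloor+1).\tag{19}$$

Both marginals of $\Lambda$ are uniform, which gives both identities in (M1). For symmetric $A$, the matrix $(\Delta^TA\hat\Delta)W$ is unchanged when $\Delta$ and $\hat\Delta$ are exchanged. Since $\Lambda(i,j)+\Lambda(j,i)=2/g^2$, its cycle average equals its average under independent uniform choices of the two vectors. Now
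$$(\Delta^TA\hat\Delta)W=\mathcal D\big((\Delta^{-1}\Delta^T)\,A\,(\hat\Delta^{-1}\hat\Delta^T)^T\big),$$
so that average is $A$. This is (M2).

For (c), take $s=1$ and $g=N$. Let $\tau$ be a real root of $\tau+\tau^{-1}=2-N$. Let the $j$th vector have $j$th entry $\tau$ and all other entries one, and rescale all the vectors by a common factor into $[-1,1]^N$. For $i\ne k$, the ratios $R_k/R_i$ sum to $\tau+\tau^{-1}+N-2=0$, as required. For odd $N$, (19) equals $N(N+1)/2$.

For (b), let $N\ge2$, and let $s$ be the power of two with $\sqrt N\le s<2\sqrt N$. Let $g$ be the least order of a Hadamard matrix with $g(s-1)\ge N$. Hadamard matrices of order $q+1$ exist for all primes $q\equiv3\pmod4$ (Paley [1933]). The prime number theorem for this progression therefore gives $gs=(1+o(1))N$.

Delete the constant column from a normalized Hadamard matrix of order $s$. Form the Kronecker product of a Hadamard matrix of order $g$ with the result, and retain any $N$ columns. These columns are orthogonal and have entries $\pm1$, so the $gs$ rows can serve as the vectors $R$. They fall into $g$ consecutive groups of $s$ rows, each with sum zero.

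Given the row chosen for $\hat\Delta$ and the group of $\Delta$, the vector $\Delta^{-1}=\Delta$ has average zero. The same holds with the roles exchanged. This proves (M3) and (M4), and (19) gives $P=(\frac12+o(1))N^2$. □

### A.6 Cycles for the Jacobi Form

In this form, (M2) reads
$$\sum_{k,l}A_{kl}\Big\langle\frac{\Delta_k\hat\Delta_l}{\Delta_i\hat\Delta_i}\Big\rangle=A_{ii}\qquad\text{for all $i$ and all symmetric }A.\tag{20}$$

**Proof of Theorem 4.2.** Fix an integer $q\ge2$, and let $r\ge3$ be the least integer with $q^{r-2}\ge rN$. On $\{0,\dots,q-1\}^r$, the squared Euclidean norm takes at most $rq^2$ values. As in Behrend [1946], we can therefore choose $N$ distinct points $v_1,\dots,v_N$ of this set on one sphere.

Put $m=4q$ and
$$f(j)=\cos\frac{(2j+1)\pi}{m},\qquad j\in\mathbb Z_m.$$
Since $4$ divides $m$, we have $|f|\ge\sin(\pi/m)\ge2/m$. Index an equally weighted cycle by $(x,s,\hat s)\in\mathbb Z_m^r\times\mathbb Z_m\times\mathbb Z_m$, and set
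$$\Delta_i=f(v_i\cdot x+s),\qquad \hat\Delta_i=f(2v_i\cdot x+\hat s).$$
Then $P=(4q)^{r+2}$ and $\omega\le4q^2$.

Because $f(j+m/2)=-f(j)$, the average of $\Delta^{-1}$ over $s$ vanishes, as does that of $\hat\Delta^{-1}$ over $\hat s$. This gives (M3) and (M4).

The reciprocal in the estimator creates no additional harmonics. Indeed,
$$\frac{\cos(\vartheta+\psi)}{\cos\vartheta}=\cos\psi-\sin\psi\tan\vartheta,$$
and $\tan\vartheta$ averages to zero over the symmetric set of angles $(2j+1)\pi/m$. Hence
$$\frac1m\sum_s\frac{\Delta_k}{\Delta_i}=\cos\frac{2\pi(v_k-v_i)\cdot x}{m},\qquad
\frac1m\sum_{\hat s}\frac{\hat\Delta_l}{\hat\Delta_i}=\cos\frac{4\pi(v_l-v_i)\cdot x}{m}.$$
For distinct indices, the vectors $v_k-v_i$ and $2(v_l-v_i)$ are nonzero modulo $m$. Averaging over $x$ thus gives both identities in (M1).

Multiplying the two cosines and averaging over $x$ gives
$$\Big\langle\frac{\Delta_k\hat\Delta_l}{\Delta_i\hat\Delta_i}\Big\rangle
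=\frac12\mathbf 1\{v_k+v_i\equiv2v_l\}+\frac12\mathbf 1\{v_k+2v_l\equiv3v_i\},$$
with congruences modulo $m$. All coordinates on both sides of each congruence lie in $[0,3(q-1)]$, so the congruences are equalities of integer vectors. Each expresses a point of the sphere as a proper convex combination of two points of the sphere. By strict convexity of the ball, each holds exactly when $i=k=l$. This proves (20).

It remains to choose $q$. Minimality of $r$ gives $q^{r-3}<rN$. For fixed $q$, we have $r=O(\log N)$ and
$$P\le(q^5rN)^{1+\log4/\log q}.$$
Taking $\log4/\log q<\epsilon$ proves (a). For $q=\lceil e^{\sqrt{\log N}}\rceil$, we have $r=O(\sqrt{\log N})$ and $P\le4^{r+2}q^5rN$, which proves (b). □

A *tri-colored sum-free set* of size $N$ in $\mathbb F_2^r$ is a family of triples $(u_i,v_i,w_i)$, $1\le i\le N$, such that $u_k+v_l+w_i=0$ if and only if $k=l=i$. Put $\vartheta_0=3/2^{2/3}$. We use two published results:

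- Every such family has size at most $3\vartheta_0^r$ (Blasiak et al. [2017]).
- Such families of size $\vartheta_0^{r-o(r)}$ exist as $r\to\infty$ (Kleinberg et al. [2018]).

**Proof of Theorem 4.3.** For a Walsh cycle, the average in (20) equals $\mathbf 1\{u_k+v_l=u_i+v_i\}$. If (20) holds, the matrix $A$ with all entries one shows that $(k,l)=(i,i)$ is the only solution of this equation. The converse is immediate. Thus (M2) holds exactly when $(u_i,v_i,u_i+v_i)$ is a tri-colored sum-free set. The first cited result gives $P=2^r\ge(N/3)^\chi$.

Conversely, the second result provides such a set of size $N$ with $2^r=N^{\chi+o(1)}$. Its $u_i$ are distinct, as are its $v_i$, so both identities in (M1) hold. Replace $u_i$ by $(u_i,1,0)$ and $v_i$ by $(v_i,0,1)$. This preserves (M1) and (M2) and multiplies the length by four. The two new bits reverse the signs of $\Delta$ and $\hat\Delta$ separately, which gives (M3) and (M4). □

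## REFERENCES

Behrend, F. A. 1946. On sets of integers which contain no three terms in arithmetical progression. *Proc. Nat. Acad. Sci. USA 32*, 331–332.

Benaïm, M., Hofbauer, J., and Sorin, S. 2005. Stochastic approximations and differential inclusions. *SIAM J. Control Optim. 44*, 328–348.

Benveniste, A., Métivier, M., and Priouret, P. 1990. *Adaptive Algorithms and Stochastic Approximations*. Springer, Berlin.

Bertsekas, D. P. 1982. Projected Newton methods for optimization problems with simple constraints. *SIAM J. Control Optim. 20*, 221–246.

Bhatnagar, S. 2005. Adaptive multivariate three-timescale stochastic approximation algorithms for simulation based optimization. *ACM Trans. Model. Comput. Simul. 15*, 74–107.

Bhatnagar, S., Fu, M. C., Marcus, S. I., and Wang, I.-J. 2003. Two-timescale simultaneous perturbation stochastic approximation using deterministic perturbation sequences. *ACM Trans. Model. Comput. Simul. 13*, 180–209.

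Bhatnagar, S. and Prashanth, L. A. 2015. Simultaneous perturbation Newton algorithms for simulation optimization. *J. Optim. Theory Appl. 164*, 621–643.

Blasiak, J., Church, T., Cohn, H., Grochow, J. A., Naslund, E., Sawin, W. F., and Umans, C. 2017. On cap sets and the group-theoretic approach to matrix multiplication. *Discrete Analysis*, Paper 3.

Borkar, V. S. 2006. Stochastic approximation with 'controlled Markov' noise. *Systems Control Lett. 55*, 139–145.

Fabian, V. 1971. Stochastic approximation. In *Optimizing Methods in Statistics*. Academic Press, New York, 439–470.

Ghaffari, A., Krstić, M., and Nešić, D. 2012. Multivariable Newton-based extremum seeking. *Automatica 48*, 1759–1767.

Hedayat, A. S., Sloane, N. J. A., and Stufken, J. 1999. *Orthogonal Arrays: Theory and Applications*. Springer, New York.

Jacobson, S. H., Buss, A. H., and Schruben, L. W. 1991. Driving frequency selection for frequency domain simulation experiments. *Oper. Res. 39*, 917–924.

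Kartikey, K. and Bhatnagar, S. 2026. Finite-time analysis of multi-timescale stochastic optimization algorithms. arXiv:2603.29380.

Kleinberg, R., Sawin, W., and Speyer, D. E. 2018. The growth rate of tri-colored sum-free sets. *Discrete Analysis*, Paper 12.

Krstić, M. and Wang, H.-H. 2000. Stability of extremum seeking feedback for general nonlinear dynamic systems. *Automatica 36*, 595–601.

Kushner, H. J. and Clark, D. S. 1978. *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, New York.

Pachal, S., Prashanth, L. A., Bhatnagar, S., and Achar, A. 2026. Generalized random direction Newton algorithms for stochastic optimization. arXiv:2602.19893.

Paley, R. E. A. C. 1933. On orthogonal matrices. *J. Math. and Phys. 12*, 311–320.

Prashanth, L. A., Bhatnagar, S., Bhavsar, N., Fu, M., and Marcus, S. I. 2020. Random directions stochastic approximation with deterministic perturbations. *IEEE Trans. Autom. Control 65*, 2450–2465.

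Spall, J. C. 1992. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Autom. Control 37*, 332–341.

Spall, J. C. 2000. Adaptive stochastic approximation by the simultaneous perturbation method. *IEEE Trans. Autom. Control 45*, 1839–1853.
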